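# Sharp Generalization Error of GD and SGD with Deterministic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case generalization error of gradient descent (GD) and stochastic gradient descent (SGD) when every update is rounded to the nearest point of a fixed-point grid. For $T$ steps of rounded GD on $n$ samples, Shin and Park (2026) obtained the rate $T/\sqrt n$, with an upper bound restricted to binary sample spaces. We show that this rate fails in general, and we determine the correct one. For convex, Lipschitz, and smooth losses on a sample space $\mathcal Z$ in dimension $d$, the rate at a fixed, sufficiently large ratio of step length to grid spacing is
$$\Theta\Big(T\sqrt{\min\{n,|\mathcal Z|,T,\log (ed)\}/n}\Big).$$
We also determine the dependence on the learning rate, the Lipschitz constant, and the grid spacing. The bounds match up to constants, except in one range of fine grids, where they differ by a factor $O(\sqrt{\log(ed)})$. For rounded SGD with $T\le n$ and $d$ above a constant, we prove the rate $\Theta(T^{3/2}\sqrt{\min\{|\mathcal Z|,T,\log d\}}/n)$, which sharpens the known stability bound $O(T^2/n)$.

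## 1 Introduction

In exact arithmetic, gradient methods generalize well on convex and smooth losses. After $T$ steps with learning rate $\eta$ on an $L$-Lipschitz loss, GD and SGD have generalization error $O(\eta L^2T/n)$ for every dimension and sample space (Hardt et al., 2016; Chen et al., 2018). The proof uses non-expansiveness of the gradient step, which rounding can destroy.

Shin and Park (2026) studied this problem on a grid of spacing $\Delta$. For GD with deterministic rounding (DR-GD), they proved a lower bound $\Omega(\Delta LT/\sqrt n)$ and, for binary samples, an upper bound $O(\eta L^2T/\sqrt n)$. They also showed that uniform stability gives no useful bound for DR-GD. For SGD with deterministic rounding (DR-SGD), they showed that uniform stability has order $T^2/n$ when $d\ge2$ and $T\le n$. Their results leave three questions open: the rate of DR-GD on general sample spaces, its dependence on $\eta L/\Delta$, and whether the generalization error of DR-SGD is as large as its uniform stability.

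Two other lines of work are close to ours. Luo et al. (2022) used the discreteness of updates to obtain PAC-Bayesian upper bounds for a different finite-precision method, which rounds a difference of gradients. For *non-smooth* convex losses, Amir et al. (2021), Schliserman et al. (2024), Livni (2024), and Burla and Livni (2026) showed that exact GD can overfit. On smooth losses, stability rules out their lower bounds, so any comparable effect must come from rounding.

### 1.1 Our contributions

Our results are listed below and compared with earlier bounds in Table 1.

- We bound the generalization error of DR-GD on **every sample space**, for all differentiable Lipschitz losses (Theorem 1). We refine this bound for convex and smooth losses on fine grids (Theorem 2).
- We prove a matching lower bound with convex and smooth losses (Theorem 3). In particular, the dimension-free rate for $T\le n$ is $T^{3/2}/\sqrt n$ rather than $T/\sqrt n$. For binary samples, our results close the gap between the two bounds of Shin and Park.
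- We prove matching bounds on the generalization error of DR-SGD when $\eta L\le\Delta\sqrt d$ (Theorems 4 and 5).

**Table 1.** Worst-case generalization error $\varepsilon_g$ for convex, Lipschitz, and $M$-smooth losses. Here $\eta,L,M,\Delta=\Theta(1)$, $\eta M\le2$, $T\le n$, and $d\ge(\eta L/\Delta)^2$. Both $T$ and $\eta L/\Delta$ exceed a constant.

| Algorithm | Reference | Bound |
|---|---|---|
| GD, SGD | Hardt et al. (2016); Chen et al. (2018) | $\varepsilon_g\lesssim T/n$ |
| DR-GD | Shin and Park (2026) | $\varepsilon_g\gtrsim T/\sqrt n$, tight if $\lvert\mathcal Z\rvert=2$ |
| DR-GD | **Theorems 1 and 3** | $\varepsilon_g\asymp T\sqrt{\min\{\lvert\mathcal Z\rvert,T,\log d\}/n}$ |
| DR-SGD | Shin and Park (2026) | $\varepsilon_g\lesssim T^2/n$ |
| DR-SGD | **Theorems 4 and 5** | $\varepsilon_g\asymp T^{3/2}\sqrt{\min\{\lvert\mathcal Z\rvert,T,\log d\}}/n$ |

## 2 Preliminaries

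### 2.1 Notations and problem setup

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for a standard basis vector, and $a_+=\max\{a,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise. We allow $|\mathcal Z|=\infty$.

### 2.2 Supervised learning and generalization error

Let $S=(z_1,\dots,z_n)$ be i.i.d. from a distribution $\mathcal D$ on $\mathcal Z$. Every loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ is differentiable in its first argument. Convexity, $L$-Lipschitzness, and $M$-smoothness refer to that argument and hold for each $z$. Put $f(w;S)=\frac1n\sum_if(w;z_i)$ and $f(w;\mathcal D)=\mathbb E_zf(w;z)$. The generalization error of an algorithm $A$ is
$$\varepsilon_g(A)=\big|\mathbb E[f(A(S);\mathcal D)-f(A(S);S)]\big|.$$

### 2.3 Gradient methods with deterministic rounding

The map $\mathsf{DR}$ rounds each coordinate to the nearest multiple of $\Delta$, with ties going to the even multiple. Starting from $w_0\in\Delta\mathbb Z^d$, DR-GD and DR-SGD respectively iterate
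$$w_t=w_{t-1}-\mathsf{DR}(\eta\nabla f(w_{t-1};S)),\qquad w_t=w_{t-1}-\mathsf{DR}(\eta\nabla f(w_{t-1};z_{i_t})),$$
and output $w_T$. The indices $i_t$ are independent and uniform on $\{1,\dots,n\}$.

Our bounds involve
$$\rho=\frac{\eta L}{\Delta},\qquad k=\min\{d,\rho^2\},\qquad R=\Delta T\sqrt k .$$
Up to constants, $k$ is the number of coordinates that one update can change, and $R$ is the largest total rounding error.

## 3 Generalization error of DR-GD

The rate is governed by
$$N_{\rm GD}=\min\{n,\ |\mathcal Z|,\ kT,\ k\log(ed/k)\}.$$
We begin with an upper bound that needs neither convexity nor smoothness.

**Theorem 1.** *Let $n,d,T\in\mathbb N$ and $\eta,L,\Delta>0$. For every sample space, distribution, and $L$-Lipschitz loss,*
$$\varepsilon_g(\text{DR-GD})\lesssim\eta L^2T\sqrt{N_{\rm GD}/n}.$$

For $|\mathcal Z|=2$, this recovers the upper bound of Shin and Park up to a constant. The term $k\log(ed/k)$ comes from the Gaussian width of the set of possible updates. The term $kT$ comes from a double-sample argument: once $2n$ points are fixed, only $O(\rho^2)$ coordinates can move from a given iterate, whichever half is used for training. The proof is in Appendix A.1.

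Convexity and smoothness help when the grid is fine. Define
$$\mathcal B(N)=\frac{\eta L^2T}{n}+\frac{LR}{\sqrt n}+R\min\Big\{L,\frac R\eta\Big\}\sqrt{\frac Nn},\qquad \Lambda=\log\Big(e+\frac{\rho}{\sqrt{nd}}\Big).$$

**Theorem 2.** *In the setting of Theorem 1, suppose that the loss is also convex and $M$-smooth with $\eta M\le2$. Then*
$$\varepsilon_g(\text{DR-GD})\lesssim\mathcal B\big(\min\{n,|\mathcal Z|,\Lambda N_{\rm GD}\}\big).$$

The proof is in Appendix A.2. Our main result is the corresponding lower bound.

**Theorem 3.** *Let $n,d,T\in\mathbb N$, $\eta,L,M,\Delta>0$, and $|\mathcal Z|\ge2$.*

*(a) If $\rho\ge1$, there are a distribution and an $L$-Lipschitz affine loss with*
$$\varepsilon_g(\text{DR-GD})\gtrsim \eta L^2T/n+LR/\sqrt n .$$

*(b) Let $\eta M\le2$. There are $c_0,C_0>0$, depending only on $\eta M$, with the following property. If $\rho,T\ge C_0$, then some distribution and some convex, $L$-Lipschitz, $M$-smooth loss satisfy*
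$$\varepsilon_g(\text{DR-GD})\ge c_0\,\mathcal B(N_{\rm GD}).$$

For fixed $\eta M$ and $\rho,T\ge C_0$, the worst-case error is therefore $\Theta(\mathcal B(N_{\rm GD}))$, except possibly when
$$d<\min\{n,|\mathcal Z|\}\quad\text{and}\quad\sqrt{nd}<\rho<d\sqrt{nd}.\tag{1}$$
To see this, put $x=\rho/\sqrt{nd}$. If $x\le1$, then $\Lambda\le2$. If $x>1$, then $k=d$, so $\Lambda$ has no effect when $d\ge\min\{n,|\mathcal Z|\}$. If $x\ge d$, the last term in Theorem 2 is at most $(\eta L^2T/n)\sqrt{d\Lambda}/x\lesssim\eta L^2T/n$. Under (1), the bounds differ by a factor $O(\sqrt{\log(ed)})$.

Two special cases are worth stating. For binary samples and all $\rho\ge1$, Theorems 2 and 3(a) give the exact order
$$\frac{\eta L^2T}{n}+\frac{LT\min\{\eta L,\Delta\sqrt d\}}{\sqrt n}.$$
At the other extreme, suppose $d\ge\rho^2\ge n$ and $|\mathcal Z|\ge n$. Then Theorem 3(b) gives an error of order $\eta L^2T$, which is $n$ times the bound for exact GD. Thus growth of the error with the dimension, which Shin and Park found for stochastic rounding, also occurs for deterministic rounding.

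The proof of Theorem 3(b) has three stages. The iterate first reads $\Theta(N_{\rm GD})$ bits of the sample by descending $\Theta(k)$ binary trees. It then travels a distance $\Theta(R)$ in a direction that encodes these bits. Finally, an additional term of the loss converts that direction into a generalization gap.

This last term adapts the maximum over a code used by Feldman (2016). Storing the sample in the iterate follows Amir et al. (2021), Schliserman et al. (2024), and Livni (2024), the last of whom also builds the loss by interpolation. The new ingredient is a family of trajectories that branch at a constant rate and separate linearly on a *single smooth convex* function (Lemma 4). The key observation is that a gradient near $(\frac12,\frac12,-\frac12)$ can round to $(0,0,-1)$. Cycling through the three shifts of this vector moves the iterate along $(1,1,1)$, although the average gradient opposes that motion. An auxiliary block with a periodic gradient makes this behavior compatible with convexity and smoothness. The proof is in Appendix A.3.

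## 4 Generalization error of DR-SGD

Let $\nu=\min\{n,T\}$ and $N_{\rm SGD}=\min\{\nu,\ |\mathcal Z|,\ k\log(ed/k)\}$.

**Theorem 4.** *In the setting of Theorem 1,*
$$\varepsilon_g(\text{DR-SGD})\lesssim\frac{\eta L^2T}{n}\sqrt{\nu N_{\rm SGD}}.$$

**Theorem 5.** *Let $0<\eta M\le2$ and $|\mathcal Z|\ge2$. There are $c_0,C_0>0$, depending only on $\eta M$, with the following property. If $T\ge C_0$ and $C_0\le\rho\le\sqrt d$, then some distribution and some convex, $L$-Lipschitz, $M$-smooth loss satisfy*
$$\varepsilon_g(\text{DR-SGD})\ge c_0\frac{\eta L^2T}{n}\sqrt{\nu N_{\rm SGD}}.$$

The stability bound of Shin and Park is $O(\eta L^2T\nu/n)$. Theorem 4 improves it by the factor $\sqrt{\nu/N_{\rm SGD}}$, and Theorem 5 shows that this improvement is optimal in its range. In the setting of Table 1, the generalization error reaches $T^2/n$ exactly when both $|\mathcal Z|$ and $\log d$ are $\Omega(T)$. The lower bound feeds the trees of Theorem 3 with counters that accumulate the sampled examples. The proofs are in Appendix B.

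## 5 Discussions

**Limitations.** The constant $C_0$ is large, and we have not optimized it or tracked its dependence on $\eta M$. The logarithmic gap under (1) remains open, as does the exact rate of DR-SGD for $\rho>\sqrt d$. Our lower bounds concern the last iterate. We do not treat stochastic rounding.

**Extension to non-convex loss functions.** Theorems 1 and 4 hold for all differentiable Lipschitz losses, while our lower bounds use convex and smooth ones. Hence, for fixed $\eta M$, $T\ge C_0$, and $C_0\le\rho\le\sqrt d$, convexity and smoothness improve the worst-case error of either algorithm by at most a constant factor.

## 6 Conclusion

We characterized the generalization error of DR-GD on arbitrary sample spaces, up to a logarithmic factor in one range, and that of DR-SGD for $C_0\le\rho\le\sqrt d$. Both rates depend on the dimension and on the size of the sample space. The rate $T/\sqrt n$ is the binary case of a general bound that grows to $T^{3/2}/\sqrt n$.

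## Appendix A. Proofs for DR-GD

In both appendices we replace $f(w;z)$ by $\eta\Delta^{-2}f(w_0+\Delta w;z)$. Thus we may assume that $\eta=\Delta=1$, $w_0=0$, $L=\rho$, and $R=T\sqrt k$. The smoothness constant becomes the original $\eta M$. Multiplying an error bound by $\Delta^2/\eta$ restores the original units.

We use three elementary facts. First, $|\mathsf{DR}(a)-a|\le|a|$ for real $a$, so
$$\|\mathsf{DR}(g)\|\le2\|g\|.\tag{2}$$
Second, let $h$ be a possibly $S$-dependent function on $\mathcal Z$ with $|h|\le a$. Then
$$\mathbb E|h(\mathcal D)-h(S)|\le a\min\{2,\sqrt{|\mathcal Z|/n}\}.\tag{3}$$
Indeed, for finite $\mathcal Z$, the empirical frequencies satisfy $\sum_z\mathbb E|\hat p_z-p_z|\le\sum_z\sqrt{p_z/n}\le\sqrt{|\mathcal Z|/n}$. Third, Hölder's inequality gives
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.\tag{4}$$
Inequality (2) and the binary case of (3) also appear in Shin and Park (2026).

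### A.1 Proof of Theorem 1

Let $\mathrm{gw}(W)=\mathbb E\sup_{w\in W}\langle g,w\rangle$, where $g$ is a standard Gaussian vector. We use Talagrand's generic chaining and majorizing measure theorems in the following form.

**Lemma 1** (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). *Let $(Y_w)$ be a continuous process on a bounded Euclidean set $W$. Suppose that $\mathbb P(|Y_w-Y_{w'}|>a\varsigma\|w-w'\|)\le2e^{-a^2}$ for all $w,w'$ and $a\ge0$. Then, with probability at least $1-2e^{-a^2}$,*
$$\sup_{w,w'}|Y_w-Y_{w'}|\lesssim\varsigma\,(\mathrm{gw}(W)+a\,\mathrm{diam}\,W).$$
*In particular, the expected supremum is $O(\varsigma\,\mathrm{gw}(W))$.*

If $\rho<1/2$, the iterate never moves and the error is zero. Assume $\rho\ge1/2$. By (2), every update lies in $V=\{x\in\mathbb Z^d:\|x\|\le2\rho\}$. Applying (3) to $f(w_T;z)-f(0;z)$ proves the bounds corresponding to $n$ and $|\mathcal Z|$.

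For the other two bounds, draw $2n$ independent points $\tilde S=(z_i^+,z_i^-)_{i\le n}$ and uniform signs $\tau\in\{\pm1\}^n$. Train on $S_\tau=(z_i^{\tau_i})_i$. Given $\tilde S$, let $W$ consist of $0$ and the outputs for all $\tau$, and put
$$Y_w=\frac1n\sum_i\tau_i\big(f(w;z_i^+)-f(w;z_i^-)\big).$$
Then $\varepsilon_g=|\mathbb E[Y_{w_T}-Y_0]|$. Hoeffding's inequality and Lemma 1, applied conditionally on $\tilde S$, give
$$\varepsilon_g\lesssim\rho\,\mathbb E[\mathrm{gw}(W)]/\sqrt n .$$
If $d\le\rho^2$, then $k=d$ and $\mathrm{gw}(W)\le2\rho T\sqrt d$, as required.

Suppose now that $k=\rho^2<d$. Since $W\subset T\,\mathrm{conv}(V)$, the Gaussian maximal inequality gives
$$\mathrm{gw}(W)\le2\rho T\sqrt{2\min\{\log|V|,\log|W|\}}.$$
Every $x\in V$ has $\|x\|_1\le\|x\|^2\le r:=\lceil4k\rceil$. Thus the number of elements of $V$ supported on $p$ given coordinates is at most
$$\binom{2p+r}{r}\le\big(e(1+2p/r)\big)^r.\tag{5}$$
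Taking $p=d$ gives $\log|V|\lesssim k\log(ed/k)$.

To count $W$, define
$$J(w)=\Big\{j:\sum_{z\in\tilde S}(\partial_jf(w;z))^2\ge n/4\Big\}.$$
This set does not depend on $\tau$, and $|J(w)|\le8k$. For $j\notin J(w)$, Cauchy–Schwarz gives $|\partial_jf(w;S_\tau)|<1/2$ for every $\tau$, so coordinate $j$ does not move. By (5), each iterate has at most $(5e)^r$ possible successors. Hence $\log|W|\lesssim kT$. ∎

### A.2 Proof of Theorem 2

If $d\ge\rho^2$, then $R=\rho T$ and Theorem 1 applies. Assume $d<\rho^2$, so that $R=T\sqrt d$ and $N_{\rm GD}=\min\{n,|\mathcal Z|,d\}$.

Let $w$ and $u=u(S)$ be the outputs of DR-GD and exact GD. The exact gradient step is non-expansive for convex $2$-smooth losses (Hardt et al., 2016, Lemma 3.7). Each rounding error has norm at most $\sqrt d/2$, so $\|w-u\|\le R$. Similarly, replacing one sample changes $u$ by at most $\gamma=2\rho T/n$.

Write $X(a)=f(a;\mathcal D)-f(a;S)$. Exchanging a sample with an independent copy gives $|\mathbb EX(u)|\le\rho\gamma$. The Efron–Stein inequality gives $\mathbb E\|u-\mathbb Eu\|\le\gamma\sqrt n$. We also need the following version of a result of Lei (2022), proved in Appendix A.2.1.

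**Lemma 2.** $\mathbb E\|\nabla X(u)\|\le2\rho/\sqrt n+8\gamma$.

Put $G=\min\{\rho,R\}$, $\iota=\mathbf 1[R<\rho]$, and
$$h(a,b;z)=f(b;z)-f(a;z)-\iota\langle\nabla f(a;z),b-a\rangle.$$
With $\Psi(a,b)=h(a,b;\mathcal D)-h(a,b;S)$, we have
$$X(w)=X(u)+\iota\langle\nabla X(u),w-u\rangle+\Psi(u,w).$$
By Lemma 2 and $\iota R\le\rho$, the first two terms contribute $O(\rho^2T/n+\rho R/\sqrt n)$. Since $|h(u,w;z)|\le GR$, inequality (3) gives $\mathbb E|\Psi(u,w)|\lesssim GR\sqrt{\min\{n,|\mathcal Z|\}/n}$. It remains to prove
$$\mathbb E|\Psi(u,w)|\lesssim GR\sqrt{d\Lambda/n}.\tag{6}$$

When $a,b$ range over a ball of radius $2R$, the function $h$ is $O(G)$-Lipschitz in $(a,b)$. This is immediate if $\iota=0$. If $\iota=1$, it follows from smoothness and the identity
$$h(a,b;z)-h(a',b;z)=h(a,a';z)+\langle\nabla f(a';z)-\nabla f(a;z),b-a'\rangle .$$

Let $x_1,x_2,\dots$ be a maximal $R$-separated subset of $\mathbb R^d$, ordered by distance from $\mathbb Eu$. Let $O_j$ be the supremum of $|\Psi(a,b)|$ over $a,b$ within distance $2R$ of $x_j$. Since $\Psi(x_j,x_j)=0$, Hoeffding's inequality and Lemma 1 give
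$$\mathbb P\Big(O_j>\frac{CGR}{\sqrt n}\big(\sqrt d+\sqrt{2\log j}+t\big)\Big)\le2j^{-2}e^{-t^2}\qquad(t\ge0).$$
Let $x_J$ be a net point nearest to $u$. Then $|\Psi(u,w)|\le O_J$. A union bound over $j$, followed by integration in $t$, yields
$$\mathbb EO_J\lesssim\frac{GR}{\sqrt n}\big(\sqrt d+\sqrt{\mathbb E\log J}\big).$$
Comparing volumes gives $J\le(1+2\|x_J-\mathbb Eu\|/R)^d\le(3+2\|u-\mathbb Eu\|/R)^d$. By Jensen's inequality, $\mathbb E\log J\le d\log(3+4\rho/\sqrt{nd})\lesssim d\Lambda$. This proves (6). ∎

#### A.2.1 Proof of Lemma 2

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. Put
$$v_i=\mathbb E_{z_i'}\big[\nabla f(u(S^{(i)});\mathcal D)-\nabla f(u(S^{(i)});z_i)\big].$$
Smoothness gives $\|\nabla X(u)-\frac1n\sum_iv_i\|\le4\gamma$. Let $\mathbb E_j$ denote integration over $z_j$. We have $\|v_i\|\le2\rho$, $\mathbb E_iv_i=0$, and $\|v_i-\mathbb E_jv_i\|\le4\gamma$ for $j\ne i$. Therefore, for $j\ne i$,
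$$\mathbb E\langle v_i,v_j\rangle=\mathbb E\langle v_i-\mathbb E_jv_i,\ v_j-\mathbb E_iv_j\rangle\le16\gamma^2.$$
Hence $\mathbb E\|\frac1n\sum_iv_i\|^2\le4\rho^2/n+16\gamma^2$, and the lemma follows. ∎

### A.3 Proof of Theorem 3

For $N\le\min\{n,|\mathcal Z|/2\}$, identify $2N$ points of $\mathcal Z$ with $\pm e_1,\dots,\pm e_N\in\mathbb R^N$. Let $\mathcal D_N$ be uniform on these points, and set the loss to zero on the rest of $\mathcal Z$. Write $\bar z=\frac1n\sum_iz_i$. Each coordinate of $n\bar z$ has second moment $n/N$ and fourth moment at most $4(n/N)^2$. By (4),
$$\mathbb E\|\bar z\|_1\ge\tfrac12\sqrt{N/n}.\tag{7}$$

**Part (a).** Use $\mathcal D_1$, let $m=\lfloor k\rfloor$, and take the $\rho$-Lipschitz loss
$$f(w;z)=-\Big(\frac12+\frac{\rho z}{2\sqrt m}\Big)\sum_{j\le m}w_j .$$
Put $x=\rho\bar z/(2\sqrt m)$. At each step, each of the first $m$ coordinates moves by the same integer $\delta$, which is nearest to $\frac12+x$. For $x\neq0$, the number $\delta-\frac12$ has the sign of $x$, and
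$$|\delta-\tfrac12|\ge\max\{\tfrac12,|x|-\tfrac12\}\ge(1+|x|)/4.$$
Since $\mathbb Ex=0$, inequality (7) gives
$$\varepsilon_g=mT\,\mathbb E[x(\delta-\tfrac12)]\ge\frac{mT}4\mathbb E[|x|+x^2]\ge\frac{\rho T\sqrt m}{16\sqrt n}+\frac{\rho^2T}{16n}.$$

**Part (b).** Let $\beta=\eta M/2\in(0,1]$, so that the normalized loss must be $2\beta$-smooth. Constants in the rest of this proof may depend on $\beta$. By part (a), it suffices to attain the last term of $\mathcal B(N_{\rm GD})$.

A *triple* $\sigma=(y,g,\phi)$ specifies a position, a gradient, and a value. The *slack* of an ordered pair of triples is
$$D(\sigma,\sigma')=\phi'-\phi-\langle g,y'-y\rangle-\frac{\|g-g'\|^2}{2\beta}.$$
We concatenate triples by concatenating their positions and gradients and adding their values. Slack is additive under concatenation. The next lemma is standard, and its second part is the interpolation criterion of Taylor et al. (2017).

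**Lemma 3.** *Let $\ell_i$ be finitely many affine functions with slopes $g_i$, and define their envelope by*
$$F(w)=\min_p\Big\{\max_i\ell_i(p)+\frac\beta2\|w-p\|^2\Big\}.$$

1. *$F$ is convex and $\beta$-smooth, and $\nabla F\in\mathrm{conv}\{g_i\}$ everywhere. If $\ell_i$ attains the maximum at $w-g_i/\beta$, then $\nabla F(w)=g_i$ and $F(w)=\ell_i(w)-\|g_i\|^2/(2\beta)$.*
2. *Suppose a finite family of triples has nonnegative slacks. Then the envelope of the functions $\ell_\sigma(w)=\phi+\langle g,w-y\rangle+\|g\|^2/(2\beta)$ has gradient $g$ at $y$ for every triple in the family.*

The following lemma is the core of the construction. Both lemmas are proved after the theorem.

**Lemma 4.** *There is $C_1=C_1(\beta)\ge1$ such that, for integers $H\ge1$ and $T\ge C_1H$, there exist*

- *a dimension $d_0\le C_12^H$ and integer times $T/4\le t_1<\dots<t_H<t_*\le T/2$,*
- *orthonormal vectors $u_v\in\mathbb R^{d_0}$ indexed by $v\in\{0,1\}^H$,*
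- *triples $\sigma_t^v=(y_t^v,g_t^v,\phi_t^v)$ with $y_t^v\in\mathbb Z^{d_0}$, for $0\le t\le T$,*

*with the following properties.*

1. *$\sigma_t^v=\sigma_{t'}^{v'}$ if and only if $t=t'$ and $v_j=v_j'$ for all $j$ with $t_j<t$. At time $t_j$, the bit $v_j$ affects exactly one coordinate of the next step. This coordinate, called the register, is determined by $v_1,\dots,v_{j-1}$. It has gradient $-\frac12$ and moves by $v_j$.*
2. *$\|g_t^v\|\le C_1$, and $\|y_{t+1}^v-y_t^v+g_t^v\|_\infty\le\frac12$ for $t<T$.*
3. *Any two distinct triples have strictly positive slack.*
4. *$\langle u_{v'},y_t^v\rangle=\mathbf 1[v=v']\,(t-t_*)_+/\sqrt3$.*

**Step 1: parameters.** Fix a universal constant $\kappa\ge8$. Choose $C_2$ sufficiently large in terms of $C_1$, and then $C_0$ sufficiently large in terms of $C_1,C_2,\kappa$. If $k<C_2$, then $k=d$ and $N_{\rm GD}<C_2$, so part (a) suffices. Otherwise set
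$$m=\lfloor k/C_2\rfloor,\qquad q=\Big\lfloor\min\Big\{\frac T{7C_1},\,1+\frac17\log_2\frac dk\Big\}\Big\rfloor,\qquad N=\min\{mq,\lfloor|\mathcal Z|/2\rfloor,n\},$$
$$\zeta=\frac{T\sqrt m}{21\kappa},\qquad\mu=\lfloor\min\{\rho/3,\zeta\}\rfloor,\qquad s=\lfloor\zeta/\mu\rfloor,\qquad\lambda=\frac{\beta\mu}{1+\kappa^2}.$$
These choices ensure that
$$mC_12^{7q}+N+1\le d,\qquad\mu\ge(C_1+3)\sqrt m,\qquad1\le s\le T/4.$$
They also give $\zeta/2\le\mu s\le\zeta$, and
$$N\asymp N_{\rm GD},\qquad\lambda\mu s\asymp R\min\{\rho,R\}.\tag{8}$$
We use $m$ copies of Lemma 4 with $H=7q$. The loss will not depend on unused coordinates.

**Step 2: a code.** To each $b\in\{\pm1\}^N$ we assign words $v^1(b),\dots,v^m(b)\in\{0,1\}^{7q}$. The first $q$ bits of these words jointly list the $N$ message bits $(1+b_j)/2$, padded with zeros. Choose the remaining $6q$ bits of every word independently and uniformly for each $b$.

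Two given messages agree in more than $m/2$ words with probability at most $2^{m-3qm}$. There are fewer than $2^{2qm}$ pairs of messages. Hence we can fix a choice for which this never happens.

Let $\sigma_t(b)$ be the concatenation of the triples $\sigma_t^{v^i(b)}$, and let $y_t(b)$ be its position. The initial position does not depend on $b$, and we take it as the initialization after an integer translation. The unit vectors $u_b=m^{-1/2}(u_{v^1(b)},\dots,u_{v^m(b)})$ satisfy
$$0\le\langle u_{b'},u_b\rangle\le\tfrac12\ \ (b'\ne b),\qquad\langle u_{b'},y_t(b)\rangle=\langle u_{b'},u_b\rangle(t-t_*)_+\sqrt{m/3}.\tag{9}$$

**Step 3: following the trajectory selected by the sample.** For $t<T$ and $\sigma=\sigma_t(b)$, we can write
$$y_{t+1}(b)-y_t(b)=\delta_\sigma+\tfrac12Q_\sigma b,$$
where the vector $\delta_\sigma$ and the matrix $Q_\sigma$ depend only on $\sigma$. Here $Q_\sigma e_j$ is the register's basis vector if message bit $j$ is read at time $t$, and zero otherwise. On such a register, $\delta_\sigma$ equals $\frac12$. The representation also holds when the last $6q$ bits are read, because by then $\sigma$ determines $b$.

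For $0<\epsilon<1$, replace the gradient $g_\sigma$ of each such triple by
$$g_{\sigma,z}=(1-\epsilon)g_\sigma-\epsilon\big(\delta_\sigma+\tfrac12Q_\sigma z\big).\tag{10}$$
By property 3 and finiteness, slacks between distinct triples remain positive for every $z$ when $\epsilon$ is small. Lemma 3 gives convex, $\beta$-smooth functions $f_0(\cdot;z)$ with these gradients. For small $\epsilon$, they are $(C_1+1)\sqrt m$-Lipschitz. As $\epsilon\to0$, they converge uniformly on bounded sets to a function independent of $z$. This follows because the affine pieces converge and the minimizers in the envelope stay bounded.

The empirical gradient at the position of $\sigma$ is $g_{\sigma,\bar z}$. On the register of message bit $j$, it equals $-\frac12-\frac\epsilon2\bar z_j$. Thus this register moves by $1$ if $\bar z_j>0$ and by $0$ otherwise. On every other coordinate, $\delta_\sigma$ is an integer, and property 2 puts the gradient within $(1-\epsilon)/2$ of $-\delta_\sigma$. By induction, DR-GD on $f_0$ follows $y_t(b)$, where from now on
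$$b_j=1\ \text{ if }\bar z_j>0,\qquad b_j=-1\ \text{ otherwise}.$$

**Step 4: creating the gap.** Add a coordinate $x$, initially zero. Put $T_0=T-s$ and $a_*=(T_0-t_*)\sqrt{m/3}\ge T\sqrt m/7$. For $b'\in\{\pm1\}^N$, define
$$\ell_{b'}(y,x)=\langle u_{b'},y\rangle-a_*+\kappa(x-\mu T_0).$$
Let $\psi(\cdot;z)$ be the envelope of the zero function and of all $\lambda\ell_{b'}$ with $\langle b',z\rangle=-1$. Our loss is
$$f(y,x;z)=f_0(y;z)-\mu x+\psi(y,x;z).$$
It is convex and $2\beta$-smooth, and its Lipschitz constant is at most $3\mu\le\rho$.

For $t\le T_0$, the iterate is $(y_t(b),\mu t)$. Indeed, by (9), every $\ell_{b'}$ is nonpositive at these points, so $\nabla\psi=0$ there.

For the last $s$ steps we need only bounds on the gradients. The $y$-gradient has norm at most $\mu+\lambda\le2\mu$, so $y$ moves by at most $4\mu$ per step. The $x$-gradient is $-\mu+a$ with $0\le a\le\lambda\kappa\le\mu/\kappa$. Since $\mu$ is an integer, $x$ increases by between $\mu-2\mu/\kappa$ and $\mu$ per step. Consequently, at $w_T$,
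$$(\kappa-6)\mu s\le\ell_b\le(\kappa+4)\mu s,\qquad\ell_{b'}\le-a_*/2+(\kappa+4)\mu s\le0\quad(b'\ne b).$$

If $\langle b,z\rangle=1$, it follows that $\psi(w_T;z)=0$. If $\langle b,z\rangle=-1$, consider the point $w_T-\frac\lambda\beta(u_b,\kappa)$. There $\ell_b$ has decreased by $\mu$ and is still positive, while no $\ell_{b'}$ has increased. Lemma 3 gives $\psi(w_T;z)=U:=\lambda(\ell_b(w_T)-\mu/2)$. In both cases $\psi(w_T;z)=\frac U2(1-\langle b,z\rangle)$, so
$$\psi(w_T;\mathcal D_N)-\psi(w_T;S)=\frac U2\langle b,\bar z\rangle,\qquad|U-\kappa\lambda\mu s|\le7\lambda\mu s.\tag{11}$$

Since $\langle b,\bar z\rangle=\|\bar z\|_1$, inequality (7) shows that this gap has expectation at least $\frac14\lambda\mu s\sqrt{N/n}$. The term $-\mu x$ contributes no gap. The output stays in a bounded set independent of $\epsilon$, so the contribution of $f_0$ tends to zero with $\epsilon$. Taking $\epsilon$ small and using (8) completes the proof. ∎

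#### A.3.1 Proof of Lemma 3

The function $F$ is the Moreau envelope of $\ell=\max_i\ell_i$. It is therefore convex and $\beta$-smooth, with $\nabla F(w)=\beta(w-p)$, where the minimizer $p$ is characterized by $\beta(w-p)\in\partial\ell(p)$. This gives the first part. The second follows from the first and the identity $(\ell_{\sigma'}-\ell_\sigma)(y'-g'/\beta)=D(\sigma,\sigma')$. ∎

#### A.3.2 Proof of Lemma 4

Put $h=\lceil11/\beta\rceil$ and $P=3(3h+1)$. We concatenate a tree block, several periodic clocks, and a slow clock.

**The walk.** Take the complete binary tree of depth $H$, and write $\alpha0,\alpha1$ for the children of a node $\alpha$. Add a waiting loop of three nodes $o_0,o_1,o_2$, in which the $0$-child of $o_j$ is $o_{(j+1)\bmod3}$. The $1$-child of $o_2$ is the root. The $1$-children of $o_0$ and $o_1$ are two extra nodes that are never visited. Every node has exactly one parent.

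The walk for $v$ starts at $o_0$ and makes $J=\lceil T/(4P)\rceil$ passes through $o_0,o_1,o_2$. It then enters the root and descends to the leaf $v$, where it stays. Each move from a node to a child is a *round* of $3h+1$ steps. Set
$$t_j=JP+(j-1)(3h+1),\qquad t_*=JP+H(3h+1).$$
These times lie in $[T/4,T/2]$ when $T\ge8PH$. (The delay is needed only for Theorem 5.)

**The tree block.** Give each node $\alpha$ six basis vectors $a_\alpha,a_\alpha',r_\alpha,c_{\alpha,0},c_{\alpha,1},c_{\alpha,2}$. Write $\bar a_\alpha=a_\alpha+a_\alpha'$ and $\bar c_\alpha=\sum_lc_{\alpha,l}$. For $i\in\{0,1\}$, put $\vartheta_i=\frac12-\frac\beta2(1-i)\in[0,\frac12]$.

The round from $\alpha$ to $\alpha i$ consists of row 0 below, followed by rows 1, 2, and 3, each taken for $p=0,\dots,h-1$.

| Row | Position $y$ | Gradient $g$ |
|---|---|---|
| 0 | $h\bar a_\alpha$ | $\frac12(\bar a_\alpha-r_\alpha)$ |
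| 1 | $h\bar a_\alpha+pa_{\alpha i}+ir_\alpha$ | $\frac12(\bar a_\alpha-a_{\alpha0}-a_{\alpha1})+\vartheta_ir_\alpha$ |
| 2 | $h\bar a_\alpha+ha_{\alpha i}+pa_{\alpha i}'+ir_\alpha$ | $\frac12(\bar a_\alpha-a_{\alpha0}'-a_{\alpha1}')+\vartheta_ir_\alpha$ |
| 3 | $(h-p)\bar a_\alpha+h\bar a_{\alpha i}+ir_\alpha$ | $\frac12(\bar a_\alpha+a_{\alpha0}+a_{\alpha1})+\vartheta_ir_\alpha$ |

The value is $\phi=0$ in row 0 and $\phi=(\frac12-\frac\beta4)i$ in the other rows. We call these *inner triples at $\alpha$*. At time $t_*+p$ with $p\ge0$, the *leaf triple at $v$* is
$$y=h\bar a_v+\sum_{0\le l<p}c_{v,\,l\bmod3},\qquad g=\tfrac12(a_v+\bar c_v)-c_{v,\,p\bmod3},\qquad\phi=\frac p6-\frac h4 .$$

All gradient entries lie in $[-\frac12,\frac12]$, and each coordinate changes by at most one per step. A coordinate increases only when its gradient is $-\frac12$, and decreases only when its gradient is $\frac12$. This gives the step condition in property 2. The register is $r_\alpha$, and property 4 holds with $u_v=\bar c_v/\sqrt3$.

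We next bound the slack in this block. Let $\chi=\langle g,y\rangle-\phi$. In rows 0, 1, 2, and 3, respectively, $\chi$ is at least $h$, $h-p/2$, $h-p/2$, and $3h/2-p$. At a leaf, $\chi=3h/4+p/3-\lfloor p/3\rfloor$. Thus $\chi\ge h/2$ always, and $\chi\ge3h/4$ at a leaf. Moreover, $\|g\|^2\le5/4$, so $\|g-g'\|^2/(2\beta)<h/4$. Therefore
$$D(\sigma,\sigma')>\phi'-\langle g,y'\rangle+\chi-h/4.\tag{12}$$

*Claim 1: every slack in the tree block exceeds $-3h$.*

Let $\sigma'$ be at node $\alpha'$ and time $t'$, and put $p'=(t'-t_*)_+$. Then $y'=\frac{p'}3\bar c_{\alpha'}+\tilde y$ with $\|\tilde y\|\le2h+1$, and $\phi'\ge p'/6-h/4$. Every gradient satisfies $\langle g,\bar c_{\alpha'}\rangle\le\frac12$ and $\langle g,\tilde y\rangle\le3h$. Substitution into (12) proves the claim.

*Claim 2: if $t\equiv t'\pmod P$, the slack is nonnegative. It is positive if the nodes differ, or if the triples lie in rows 1–3 with different bits.*

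Let $\alpha,\alpha'$ be the nodes of $\sigma,\sigma'$. We distinguish four cases.

- *The nodes are the same leaf.* Since $3\mid P$, we have $g=g'$ and $y'-y=\frac{t'-t}3\bar c_\alpha$. Hence $\langle g,y'-y\rangle=(t'-t)/6=\phi'-\phi$, and $D=0$.

- *The nodes are the same inner node.* The triples have the same row and the same $p$. They coincide unless they lie in rows 1–3 with different bits. In that case, outside the register, their gradients agree and are orthogonal to $y'-y$. In either order, the remaining terms give $D=\beta/4-\beta/8>0$.

- *The nodes differ, and neither is the parent of the other.* A triple is supported on the coordinates of its node and that node's children. Hence $\langle g,y'\rangle=0$. Since $\phi'\ge-h/4$ and $\chi\ge h/2$, inequality (12) gives $D>0$.

- *One node is the parent of the other.* Each inner node is visited only in rounds with one fixed residue modulo 3, and a visited inner child has the next residue. So the child must be a leaf. In either order, $\langle g,y'\rangle\le h/2$. If $\sigma$ is the leaf triple, then $\chi\ge3h/4$ and $\phi'\ge0$. If $\sigma'$ is the leaf triple, then $t'-t_*\ge P-(3h+1)\ge3h$, so $\phi'\ge h/4$, while $\chi\ge h/2$. In both cases, (12) gives $D>0$.

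**The periodic clock.** Index the coordinates of $\mathbb R^P$ modulo $P$, and let $\mathbf 1_P$ be the all-ones vector. At time $t$, use
$$y=\sum_{0\le l<t}e_l,\qquad g=-\tfrac12\mathbf 1_P+\tfrac\beta8(e_{t-1}-e_t),\qquad\phi=-t/2.$$
The step is $e_t$, and $\|e_t+g\|_\infty\le\frac12$. Let $y'$ be the position at time $t'$. Counting residues between $t$ and $t'$ gives
$$\langle e_{t-1}-e_t,\ y'-y\rangle=-\mathbf 1[t\not\equiv t'\ (\mathrm{mod}\ P)].$$
The slack is therefore zero if $t\equiv t'$. Otherwise it is at least $\frac\beta8-\frac8{2\beta}(\frac\beta8)^2=\frac\beta{16}$. We use $K=\lceil48h/\beta\rceil$ copies of this clock. Their total slack is at least $3h$ whenever $t\not\equiv t'$.

**The slow clock.** With $\epsilon_0=\beta/(4T)$, use the one-dimensional triple $(t,\ -1+\epsilon_0t,\ -t+\epsilon_0t^2/2)$. It satisfies the step condition. Its slack is $\frac{\epsilon_0}2(1-\epsilon_0/\beta)(t-t')^2$, which is positive for $t\ne t'$.

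**Combining the blocks.** If $t\not\equiv t'\pmod P$, Claim 1 and the periodic clocks give positive total slack. If $t\equiv t'$ and $t\ne t'$, Claim 2 and the slow clock do so. Distinct triples at the same time differ in their node or their bit, so Claim 2 applies directly. This proves property 3.

Property 1 holds because the position records the time, the current node, and any bit already read at that node. Finally, the dimension is $6(2^{H+1}+4)+KP+1$, and $\|g\|^2\le KP+3$. A sufficiently large $C_1(\beta)$ meets all requirements. ∎

## Appendix B. Proofs for DR-SGD

Let $I=\{i_1,\dots,i_T\}$, so that $|I|\le\nu$. Given the indices, each $z_i$ with $i\notin I$ is independent of the trajectory and contributes zero to the expected gap.

### B.1 Proof of Theorem 4

Condition on the indices. The expected gap is $|I|/n$ times that of a deterministic algorithm trained on $(z_i)_{i\in I}$, whose output lies in $T\,\mathrm{conv}(V)$. Apart from the bound on $|W|$, Appendix A.1 used only this containment. The conditional expected gap therefore has absolute value
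$$O\Big(\frac{\rho^2T}{n}\sqrt{|I|\min\{|I|,|\mathcal Z|,k\log(ed/k)\}}\Big).$$
The theorem follows from $|I|\le\nu$. ∎

### B.2 Proof of Theorem 5

Use Steps 1 and 2 of Appendix A.3 with $N=\min\{mq,\lfloor|\mathcal Z|/2\rfloor,\nu\}$. The universal constant $\kappa$ is chosen below. Here $k=\rho^2\ge C_2$. Up to constants depending on $\beta$, we have $N\asymp N_{\rm SGD}$ and $\lambda\mu s\asymp\rho^2T$.

Add a block of counters $\xi\in\mathbb R^N$, initially zero. For integer vectors $\xi$ with $\|\xi\|_1\le T$, consider the triples $(\xi,\epsilon_0\xi,\epsilon_0\|\xi\|^2/2)$, where $\epsilon_0=\beta/(4T)$. Distinct such triples have positive slack. Concatenate each of them with each $\sigma_t(b)$, $t<T$.

Perturb the $y$-gradient as in (10), with $z$ replaced by $\mathrm{sign}(\xi)\in\{-1,0,1\}^N$. For small $\epsilon$, Lemma 3 gives one convex, $\beta$-smooth function $F(y,\xi)$ with these gradients. Define
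$$f(y,\xi,x;z)=F(y,\xi)-\langle z,\xi\rangle-\mu x+\psi(y,x;z),$$
with $\psi$ as in Step 4. The first two terms together are $(C_1+3)\sqrt m$-Lipschitz, so $f$ is convex, $\rho$-Lipschitz, and $2\beta$-smooth.

Lemma 3 gives $\|\nabla_\xi F\|_\infty\le1/4$ everywhere. Hence $\xi_t=\sum_{l\le t}z_{i_l}$ for all $t\le T$. As in Step 3, $y$ follows $y_t(b)$ until time $T_0$. Now $b_j=1$ exactly when counter $j$ is positive at the deterministic time, in $[T/4,T/2]$, at which message bit $j$ is read. The gradient bounds in Step 4 hold for each individual sample, so (11) remains valid.

We use the following lemma, proved in Appendix B.2.1.

**Lemma 5.** *There is a universal $c\in(0,1]$ with the following property. Let $S\sim\mathcal D_N^n$ with $N\le\nu$, and let $t\in[T/4,T]$ be an integer. Put $b_j=1$ if $\sum_{l\le t}z_{i_l,j}>0$, and $b_j=-1$ otherwise. Then $\mathbb E[b_j\sum_iz_{i,j}]\ge c\sqrt{\nu/N}$.*

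Let $Y=\langle b,\sum_{i\in I}z_i\rangle$. Lemma 5 gives $\mathbb EY\ge c\sqrt{\nu N}$. A coordinate-wise second moment bound gives $\mathbb E|Y|\le\mathbb E\|\sum_{i\in I}z_i\|_1\le\sqrt{\nu N}$. With $\kappa=8/c$, equation (11) shows that the expected gap of $\psi$ is
$$\frac{\mathbb E[UY]}{2n}\ge\frac{\lambda\mu s}{2n}\big(\kappa\,\mathbb EY-7\,\mathbb E|Y|\big)\ge\frac{\lambda\mu s}{2n}\sqrt{\nu N}.$$
The terms $F$ and $-\mu x$ contribute no gap. The term $-\langle z,\xi\rangle$ contributes $\mathbb E\langle\bar z,\xi_T\rangle=T/n\ge0$. This proves the theorem. ∎

#### B.2.1 Proof of Lemma 5

All constants in this proof are universal. Let $n_i\sim\mathrm{Bin}(t,1/n)$ count the occurrences of index $i$ in the first $t$ steps. Put $\Xi=\sum_in_iz_{i,j}$ and $\omega=T/\nu$. For $r\in\{2,4\}$,
$$\mathbb En_1^r\asymp t/n+(t/n)^r\asymp\omega^r\nu/n.$$
For $i\ne i'$, we have $\mathbb E[n_i^2n_{i'}^2]\le(\mathbb En_1^2)^2$, because $\mathbb E[n_{i'}^2\mid n_i]$ is nonincreasing in $n_i$. Using $N\le\nu$, we obtain
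$$\mathbb E\Xi^2\asymp\frac{\omega^2\nu}N,\qquad\mathbb E\Xi^4\le\frac nN\mathbb En_1^4+3\Big(\frac nN\mathbb En_1^2\Big)^2\lesssim\Big(\frac{\omega^2\nu}N\Big)^2.$$
By (4), $\mathbb E|\Xi|\gtrsim\omega\sqrt{\nu/N}$.

Given the indices, $b_j$ is nondecreasing in each of the independent symmetric variables $z_{i,j}$. Hence $\mathbb E[b_jz_{i,j}\mid i_1,\dots,i_T]\ge0$. Splitting $|\Xi|=\sum_in_ib_jz_{i,j}$ according to whether $n_i\le a$ gives
$$\mathbb E|\Xi|\le a\,\mathbb E\Big[b_j\sum_iz_{i,j}\Big]+\mathbb E\Big|\sum_{i:\,n_i>a}n_iz_{i,j}\Big|.$$
The last expectation is at most
$$\Big(\frac{n\,\mathbb En_1^4}{Na^2}\Big)^{1/2}\lesssim\frac{\omega^2}a\sqrt{\frac\nu N}.$$
For $a=C\omega$ with a sufficiently large universal $C$, this is at most half of the lower bound on $\mathbb E|\Xi|$. Subtracting it and dividing by $a$ proves the lemma. ∎
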